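\documentclass[conference,a4paper,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,cite,tikz}

\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\ox}{\otimes}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ML}{M_{\mathrm{L}}}

\begin{document}

\title{A wiretap converse that is only ``pretty strong'':\\
zero private capacity and a measuring eavesdropper}
\author{Claude}
\date{Autonomous unpublished manuscript}

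\maketitle

\begin{abstract}
Winter [arXiv:1601.06611] proved a ``pretty strong'' converse for degraded
cqq-wiretap channels, for transmission error $\epsilon$ and privacy error
$\delta$ with $\epsilon+2\delta<1$, both in purified distance. Recent work
extends it to all finite-dimensional channels and to the quarter disc
$\epsilon^2+\delta^2<1$. We ask how much survives if privacy is required only
of the outcomes of the eavesdropper's measurements, with no key shared in
advance. For the class of channels of zero private capacity we find the exact
boundary: it is the parabola $\epsilon^2+\delta=1$, which runs through the
interior of Winter's gap. Below it, codes have at most
$(1-\epsilon^2-\delta)^{-2}$ messages at any block length. At every point above
it, some finite channel of zero private capacity has a positive rate. These
channels are not degraded, and inside the disc they cannot be. For an explicit
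channel with eight inputs, the optimal rate equals $0$, $\frac12$ and the
classical capacity on three open sets of error parameters.

The codes rest on an asymptotically sharp fidelity uncertainty relation for a
fixed number of mutually unbiased bases followed by random hashing.
\end{abstract}

\section{Introduction}
A capacity is a sharp threshold only if it comes with a strong converse. For
the wiretap channel of Wyner~\cite{Wyner} and of Csisz\'ar and
K\"orner~\cite{CK} this took four decades: it was obtained by Hayashi, Tyagi and
Watanabe~\cite{HTW} in the degraded case, and by Graves and Wong~\cite{GW} in
general. For quantum outputs, progress first came in the form of ``pretty
strong'' converses, which cover errors up to a constant but not all the errors
one would like. They were proved by Morgan and Winter~\cite{MW} for degradable
channels, and by Winter~\cite{Winter} for degraded channels with classical input
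and two quantum outputs (cqq-wiretap channels). Winter's converse holds for
$\epsilon+2\delta<1$. He observed that it breaks down outside the unit circle,
and asked what happens in between.

That gap was an effect of the method. Exponential strong converses have since
been proved by Wilde~\cite{Wilde} for degradable channels, and by Beigi and
Tomamichel~\cite{BT} and Cheng, Hirche and Tomamichel~\cite{CHT} in general.
They give the whole quarter disc, and degradedness is no longer needed.

What remains to be improved is the notion of leakage. These converses say that
above capacity Eve's quantum \emph{state} depends on the message. They do not
provide a measurement whose \emph{outcome} depends on it to the same extent. For
a classical Eve the two statements are the same. For a quantum Eve they differ,
because of information locking~\cite{DHLST,Enigma}. Winter~\cite{WeakLock} showed
that against a measuring eavesdropper a positive private capacity can be exceeded
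by far, even with vanishing errors. He also showed that some channels of zero
private capacity have a positive rate if a short secret key is supplied.

Here we treat channels of zero private capacity, without a key. We show that a
pretty strong converse holds against a measuring eavesdropper, on the region
$\epsilon^2+\delta<1$, and that for this class of channels it cannot be extended
to any point with $\epsilon^2+\delta>1$. So in this setting the gap to a strong
converse is real. The reason for the parabola is that if Bob decodes with
probability $s$, then Eve can decode with probability $s^2$, and in general no
better. Our codes send a key of constant size through a classical channel that
attains this square law, and lock a long message with it.

To lose nothing in the second step, we need to know exactly how well $\ell$
bases lock. Adamczak~\cite{Adamczak}, improving on Fawzi, Hayden and
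Sen~\cite{FHS}, obtained squared purified distance $O(1/\ell)$ for Haar random
bases, but a cqq-channel only produces mixtures of product states. Mutually
unbiased bases followed by an extractor were used in~\cite{FHS}, with a key that
grows with the block length. We show that $\ell$ mutually unbiased bases and
one public hash function asymptotically achieve the optimal value $1/\ell$.

\section{Cqq-wiretap channels and locked codes}
We use the model of~\cite{Winter}. A cqq-wiretap channel $W$ maps each letter
$x$ of a finite alphabet $\cX$ to a state $\rho_x^{BE}$ of finite-dimensional
systems, held by Bob and Eve. It is \emph{degraded} if one cptp map takes
$\rho_x^B$ to $\rho_x^E$ for all $x$. We write
$F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ for the fidelity and
$P(\rho,\sigma)=\sqrt{1-F(\rho,\sigma)^2}$ for the purified distance. Rates are
in bits.

An $n$-block code is a stochastic map $[M]\to\cX^n$ together with a POVM on
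$B^n$. Let $U$ be the uniformly distributed message and $\widehat U$ Bob's
estimate, and put $\Delta^{U\widehat U}=\frac1M\sum_u\proj{u}\ox\proj{u}$. The
code has \emph{transmission error} $\epsilon$ if
$P(\rho^{U\widehat U},\Delta^{U\widehat U})\le\epsilon$. With
$q(v|u)=\Pr\{\widehat U=v\,|\,U=u\}$ and $p_B=\Pr\{\widehat U=U\}$ we have
\begin{equation}
  \label{eq:pB}
  F(\rho^{U\widehat U},\Delta^{U\widehat U})
   =\frac1M\sum_u\sqrt{q(u|u)}\le\sqrt{p_B},
\end{equation}
so that $p_B\ge1-\epsilon^2$. The code has \emph{privacy error} $\delta$ if
$P(\rho^{UE^n},\Delta^U\ox\widetilde\rho)\le\delta$ for some state
$\widetilde\rho$ on $E^n$. The largest $M$ under both conditions is
$M(n,\epsilon,\delta)$, and the private capacity is
$P(W)=\inf_{\epsilon,\delta>0}\liminf_n\frac1n\log M(n,\epsilon,\delta)$.

\begin{theorem}[Devetak~\cite{Devetak}; Cai/Winter/Yeung~\cite{CWY};
Cheng/Hirche/Tomamichel~\cite{CHT}]
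  \label{thm:known}
  For every cqq-wiretap channel,
  \[
    P(W)=\sup_n\frac1n\max_{P_{VX^n}}\bigl[I(V:B^n)-I(V:E^n)\bigr],
  \]
  where $V$ is a classical auxiliary variable. For degraded $W$ this equals
  $\max_{P_X}[I(X:B)-I(X:E)]$, see~\cite[Thm.~1]{Winter}. Moreover, for every
  $W$, if $\epsilon^2+\delta^2<1$ then
  $\limsup_n\frac1n\log M(n,\epsilon,\delta)\le P(W)$.
\end{theorem}

\medskip
The last assertion appears in~\cite[Thms.~2.4 and~2.5]{CHT} in this form: at
rates above $P(W)$, the fidelity
$\max_\sigma F(\rho^{U\widehat UE^n},\Delta^{U\widehat U}\ox\sigma)$ tends to $0$.
To translate it, split $\rho^{UE^n}$ into the parts with $\widehat U=U$ and
$\widehat U\ne U$. The second has trace at most $\epsilon^2$. By subadditivity of
$\tr\sqrt{\,\cdot\,}$, the fidelity above is therefore at least
$\sqrt{1-\delta^2}-\epsilon>0$.

We call a code \emph{$\delta$-locked} if there is a state $\widetilde\rho$ on
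$E^n$ such that
\begin{equation}
  \label{eq:locked}
  P\bigl((\id\ox\cM)\rho^{UE^n},\ \Delta^U\ox\cM(\widetilde\rho)\bigr)\le\delta
  \quad\text{for every measurement $\cM$ on $E^n$}.
\end{equation}
Collective measurements are allowed. This is a purified-distance version of weak
locking~\cite{Enigma,WeakLock}, except that Alice and Bob share no key. Let
$\ML(n,\epsilon,\delta)$ be the largest size of a $\delta$-locked code with
transmission error $\epsilon$. Then $\ML\ge M$, with equality if Eve's output is
classical. Throughout, $0\le\epsilon,\delta<1$.

Our main result is the following.

\begin{theorem}
  \label{thm:main}
  (i) If $P(W)=0$ and $\epsilon^2+\delta<1$, then for every $n$,
  \[
    \ML(n,\epsilon,\delta)\le\frac1{(1-\epsilon^2-\delta)^2}.
  \]
  (ii) For all $\kappa>0$ and $R>0$ there is a cqq-wiretap channel $W$ with
  $P(W)=0$ such that
  \[
    \liminf_{n\to\infty}\frac1n\log\ML(n,\epsilon,\delta)\ge R
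    \quad\text{whenever}\quad \epsilon^2+\delta\ge1+\kappa .
  \]
\end{theorem}

\medskip
The strong converse already fails for a small channel, where we can compute the
rate exactly.

\begin{theorem}
  \label{thm:example}
  Let $W$ have input $(c,k,a)\in\{0,1\}^3$. Bob and Eve each receive the qubit
  $H^k\ket{a}$, where $H$ is the Hadamard gate. In addition, Bob receives $c$
  flipped with probability $\frac14$, and Eve receives $c$ erased with
  probability $\frac34$. Then $P(W)=0$, and with the binary entropy $h_2$,
  \[
    \lim_{n\to\infty}\frac1n\log\ML(n,\epsilon,\delta)=
    \begin{cases}
      0 & \text{if }\epsilon^2+\delta<1,\\[2pt]
      \frac12 & \text{if }\epsilon^2\ge\frac14,\ \delta^2>\frac58
                \text{ and }\epsilon^2+\delta^2<1,\\[2pt]
      2-h_2(\frac14) & \text{if }\epsilon^2+\delta^2>1.
    \end{cases}
  \]
\end{theorem}

\medskip
We first describe the channels and state two tools, whose proofs follow those
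of the theorems. Two orthonormal bases of $\CC^N$ are \emph{unbiased} if all
inner products between them have modulus $N^{-1/2}$. For prime $d$, the space
$\CC^d$ has $d+1$ mutually unbiased bases~\cite{Ivanovic}. We fix $d$ of them,
$\{\ket{k,a}\}_{a\in[d]}$ for $k\in[d]$.

For $0<s<1$ put $j_0=\lfloor1/s\rfloor$. Let $(w_j)$ be the probability
distribution on $\{j_0,j_0+1\}$ with $\sum_jw_j/j=s$, and let
$\alpha_j=s^2jw_j$. Then
\begin{equation}
  \label{eq:alpha}
  \sum_j\frac{\alpha_j}{j}=s^2,\qquad
  \sum_j\frac{\alpha_j}{j^2}=s^3,\qquad
  \sum_j\alpha_j\le1 .
\end{equation}
Indeed, the last sum is $s^2(3-2s)$ if $j_0=1$, and at most $(j_0+1)/j_0^2$ if
$j_0\ge2$.

\begin{definition}
  \label{def:channel}
  The channel $W_{d,s}$ has input $(c,k,a)\in[d]^3$. Bob and Eve each receive a
  system $Q$ in the state $\ket{k,a}$. They also receive classical symbols $Y$
  and $Z$, respectively, generated independently from $c$:
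  \begin{itemize}
    \item With probability $s$, $Y=c$. Otherwise $Y$ is uniform on $[d]$.
    \item With probability $\alpha_j$, $Z$ is a list in $[d]^j$ that has $c$ in a
      uniformly random position and independent uniform symbols elsewhere. With
      the remaining probability, $Z$ is the erasure symbol $\perp$.
  \end{itemize}
\end{definition}

\begin{lemma}
  \label{lemma:zero}
  Let $\rho^{CR}$ and $\sigma^{CR}$ be states of a classical register $C$ with
  values in $[d]$ and a finite-dimensional system $R$. If $Y$ and $Z$ are
  generated from $C$ as in Definition~\ref{def:channel}, the relative entropies
  satisfy
  \[
    D(\rho^{YR}\|\sigma^{YR})\le D(\rho^{ZR}\|\sigma^{ZR}).
  \]
  Consequently, for every finite tensor product $W$ of channels $W_{d,s}$, we have
  $I(V:B^n)\le I(V:E^n)$ for all $n$ and $P_{VX^n}$, and $P(W)=0$.
\end{lemma}

\begin{proposition}[Uncertainty relation]
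  \label{prop:UR}
  Fix $\ell\ge2$, $0<\gamma<\frac12$ and $\eta>0$. Let $\ket{v}$,
  $v\in\cV=[\ell]\times[N]$, be the vectors of $\ell$ mutually unbiased bases of
  $\CC^N$. Let $M\le N^{1/2-\gamma}$, and let $f:\cV\to[M]$ be a uniformly random
  function. For a state $\phi$ on $\CC^N$ define the distribution
  \[
    q_\phi(u)=\frac1\ell\sum_{v:\,f(v)=u}\bra{v}\phi\ket{v}.
  \]
  Then, with probability tending to $1$ as $N\to\infty$,
  \[
    F(q_\phi,\Delta^U)\ge\sqrt{1-1/\ell}-\eta\quad\text{for all states }\phi .
  \]
\end{proposition}

\medskip
The constant is optimal as $M\to\infty$: for $\phi=\proj{v}$ the distribution
$q_\phi$ has an atom of mass at least $1/\ell$, so the fidelity is at most
$\sqrt{1-1/\ell}+M^{-1/2}$. The exponent $\frac12$ cannot be raised in general
either. For two tensor power bases, take a product of vectors from the first
basis on half of the factors and from the second on the rest. Then $q_\phi$ is
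supported on at most $2\sqrt N$ points.

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(i)]
We show that Eve can guess the message with probability at least $p_B^2$. The
argument combines the passage from the less noisy order to a quadratic one
(cf.~\cite{MP,Hirche}), the decoder of Beigi and Tomamichel~\cite{BTdecoder}, and
a Cauchy--Schwarz step in the manner of Barnum and Knill~\cite{BK}.

Let $\rho_u$ be Eve's state for message $u$, let $\bar\rho=\frac1M\sum_u\rho_u$,
and restrict $E^n$ to the support of $\bar\rho$. The derivative of the logarithm
at $\bar\rho$ is
\[
  \cJ(X)=\int_0^\infty(\bar\rho+\lambda)^{-1}X(\bar\rho+\lambda)^{-1}\,
  {\rm d}\lambda .
\]
This map is positive and self-adjoint, and $\cJ(\bar\rho)=\one$. Hence the
operators $\frac1M\cJ(\rho_u)$ form a POVM.

Fix $u$ and $0<t\le1/M$. The states $\bar\rho\pm t(\rho_u-\bar\rho)$ arise from two
probability distributions on the messages. Let the uniform bit $V$ choose between
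them. Since $P(W)=0$, Theorem~\ref{thm:known} and data processing give
$I(V:\widehat U)\le I(V:E^n)$. Let $q(v)$ be the distribution of $\widehat U$ for
a uniform message; terms with $q(v)=0$ are omitted below. As $t\to0$ we have, in
nats,
\begin{align*}
  I(V:E^n)&=\frac{t^2}2\bigl(\tr\rho_u\cJ(\rho_u)-1\bigr)+o(t^2),\\
  I(V:\widehat U)&=\frac{t^2}2\Bigl(\sum_v\frac{q(v|u)^2}{q(v)}-1\Bigr)+o(t^2).
\end{align*}
Thus $\tr\rho_u\cJ(\rho_u)\ge q(u|u)^2/q(u)$, and Eve's POVM succeeds with
probability
\[
  p_E=\frac1{M^2}\sum_u\tr\rho_u\cJ(\rho_u)
     \ge\sum_u\frac{\bigl(q(u|u)/M\bigr)^2}{q(u)}\ge p_B^2 .
\]

Now apply Eq.~(\ref{eq:locked}) to this POVM, followed by the test whether its
outcome equals $U$. The test accepts with probability $p_E=\sin^2\varphi$ on the
actual state and $1/M=\sin^2\varphi'$ on the ideal one, where
$\varphi,\varphi'\in[0,\frac\pi2]$. So $|\sin(\varphi-\varphi')|\le\delta$, and
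\begin{equation}
  \label{eq:test}
  \sqrt{p_E}\le\delta+M^{-1/2}.
\end{equation}
As $\sqrt{p_E}\ge p_B\ge1-\epsilon^2$, the claim follows.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(ii)]
Consider $W_{d,s}$ with $c$ uniform. Let $\pi(z)$ be the distribution of $Z$ and
$\pi(c|z)$ the posterior. Define $\ell(\perp)=d$, let $\ell(z)=j$ if $z$ is a
list of $j$ distinct symbols, and let $\ell(z)=1$ if $z$ has a repetition.
Whenever $\ell(z)\ge2$, the posterior is uniform on $\ell(z)$ values. A list has
a repetition with probability at most $\binom{j_0+1}2/d\le1/(s^2d)$, so by
Eq.~(\ref{eq:alpha}),
\begin{equation}
  \label{eq:beta}
  \beta:=\sum_z\frac{\pi(z)}{\ell(z)}\le s^2+\frac2{s^2d}.
\end{equation}
We claim that for the channel $W_{d,s}$,
\begin{equation}
  \label{eq:claim}
  \liminf_{n\to\infty}\frac1n\log\ML(n,\epsilon,\delta)\ge\frac12\log d
  \quad\text{if}\quad
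  \epsilon^2\ge(1-s)\Bigl(1-\frac1d\Bigr)\ \text{ and }\ \delta^2>\beta .
\end{equation}

Fix $0<\gamma,\eta<\frac12$, and put $N=d^n$ and
$M=\lfloor N^{1/2-\gamma}\rfloor$. The vectors
$\ket{k,a^n}=\bigotimes_i\ket{k,a_i}$ form $d$ mutually unbiased bases of $\CC^N$.
For a function $f:[d]\times[d]^n\to[M]$ let
\[
  \Pi_{k,u}=\sum_{a^n:\,f(k,a^n)=u}\proj{k,a^n}.
\]
For large $n$ we can fix $f$ with two properties. First, the conclusion of
Proposition~\ref{prop:UR} holds for every subfamily of at least two of the bases.
Second, $0<\tr\Pi_{k,u}\le(1+\eta)N/M$ for all $k$ and $u$. A random $f$ has both
with probability tending to $1$: there are fewer than $2^d$ subfamilies, and the
Chernoff bound applies because $N/M\ge\sqrt N$.

To send $u$, Alice draws $k\in[d]$ uniformly, and then $a^n$ uniformly subject to
$f(k,a^n)=u$. Her $i$-th input is $(c_i,k,a_i)$, with $c_1=k$ and $c_i=1$ for
$i>1$. Bob measures $Q^n$ with the projectors $(\Pi_{Y_1,u})_u$. He is right
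whenever $Y_1=k$, so $q(u|u)\ge s+(1-s)/d\ge1-\epsilon^2$ for all $u$. By the
equality in Eq.~(\ref{eq:pB}), the code has transmission error $\epsilon$.

Eve's symbols $Z_2,\ldots,Z_n$ are independent of everything else, and we drop
them. Writing $Z=Z_1$, the second property of $f$ gives
\[
  \rho^{UZQ^n}\ge\frac1{1+\eta}\sum_{u,z}\pi(z)\proj{u}\ox\proj{z}\ox
  \frac1N\sum_k\pi(k|z)\Pi_{k,u}.
\]
Let $F_z=\max\{0,\sqrt{1-1/\ell(z)}-\eta\}$. Let $\widetilde\pi(z)$ be the
distribution proportional to $\pi(z)F_z^2$, and take
$\widetilde\rho=\sum_z\widetilde\pi(z)\proj{z}\ox\one/N$.

Given any POVM $(\Omega_o)$ of Eve, write
$\bra{z}\Omega_o\ket{z}=Nb_{oz}\phi_{oz}$ with states $\phi_{oz}$ and numbers
$b_{oz}\ge0$. Then $\sum_ob_{oz}=1$. By the first property of $f$, the
distribution $q_{oz}(u)=\sum_k\pi(k|z)\tr\phi_{oz}\Pi_{k,u}$ satisfies
$F(q_{oz},\Delta^U)\ge F_z$. The actual probability of $(u,o)$ is at least
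$(1+\eta)^{-1}\sum_z\pi(z)b_{oz}q_{oz}(u)$, and the ideal one is
$\sum_z\widetilde\pi(z)b_{oz}/M$. By Cauchy--Schwarz in $z$, their fidelity is at
least
\[
  \frac1{\sqrt{1+\eta}}\sum_{z,o}\sqrt{\pi(z)\widetilde\pi(z)}\;b_{oz}\,
  F(q_{oz},\Delta^U)
  \ \ge\ \Bigl(\frac1{1+\eta}\sum_z\pi(z)F_z^2\Bigr)^{1/2}.
\]
The right hand side tends to $\sqrt{1-\beta}$ as $\eta\to0$. So the code is
$\delta$-locked for small $\eta$, and letting $\gamma\to0$ proves
Eq.~(\ref{eq:claim}).

Finally, we may assume $\kappa<1$. Let $W=\bigotimes_sW_{d,s}$, where $s$ runs
over the multiples of $\kappa/3$ in $(0,1)$. Choose the prime $d$ so large that
$\frac12\log d\ge R$ and $2/(s^2d)<\kappa^2/9$ for all these $s$. By
Lemma~\ref{lemma:zero}, $P(W)=0$. If $\epsilon^2+\delta\ge1+\kappa$, then one of
the factors has
\[
  1-\epsilon^2+\kappa/3\le s\le\delta-\kappa/3 .
\]
For this factor, $\epsilon^2>1-s$, and $\delta^2>\beta$ by Eq.~(\ref{eq:beta}).
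Use the above code on it, and feed constant letters to the other factors.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:example}]
For $d=2$ and $s=\frac12$, the only non-zero $\alpha_j$ is $\alpha_2=\frac12$. Eve
sees the list $(c,c)$ with probability $\frac14$, and otherwise a symbol
independent of $c$. So $W$ is equivalent to $W_{2,1/2}$, and $P(W)=0$. The first
case is then Theorem~\ref{thm:main}(i).

In the second case, $\beta=\frac14+\frac34\cdot\frac12=\frac58$, and
Eq.~(\ref{eq:claim}) gives the lower bound. For the upper bound, let Eve measure
each qubit in a uniformly random one $K$ of the two bases, with outcome $O$. A
$\delta$-locked code for $W$ has privacy error $\delta$ for the channel $W'$ in
which Bob gets $YQ$ and Eve gets $ZKO$. By Theorem~\ref{thm:known} it suffices to
show $P(W')\le\frac12$. By Lemma~\ref{lemma:zero}, the private capacity does not
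decrease if Bob gets $ZQ$ instead of $YQ$. The resulting channel is degraded, so
\[
  P(W')\le\max_{P_X}\bigl[I(X:Q|Z)-I(X:O|ZK)\bigr]
       =\max_{P_X}\bigl[S(Q|Z)-S(O|ZK)+S(O|XK)\bigr].
\]
Measuring in a basis does not decrease entropy, so $S(O|ZK)\ge S(Q|Z)$. Also
$S(O|XK)=\frac12$. Hence $P(W')\le\frac12$.

In the third case, $2-h_2(\frac14)$ is the classical capacity of Bob's channel.
It is an upper bound by the strong converse for cq-channels~\cite{ON,Winter99}.
It is achieved by Winter's mixture~\cite[Sec.~III]{Winter}: for
$1-\epsilon^2<p<\delta^2$, use a capacity-achieving code with probability $p$, and
send a fixed word otherwise.
\end{IEEEproof}

\medskip
It remains to prove the two tools. For the first, we let Eve estimate each of
Bob's observables without bias and with the same second moment. Zhu and
Wang~\cite{ZW} used certificates of this kind to prove that a private capacity
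vanishes; see also~\cite{Hirche}.

\medskip
\begin{IEEEproof}[Proof of Lemma~\ref{lemma:zero}]
We use Kosaki's formula~\cite{Kosaki}: in nats,
\[
  D(\rho\|\sigma)=\int_0^\infty\Bigl(\frac1{1+t}-\Phi_t(\rho,\sigma)\Bigr)
  \frac{{\rm d}t}t,\qquad
  \Phi_t(\rho,\sigma)=\min_h\Bigl[\tr\rho(\one-h)^\dagger(\one-h)
  +\frac1t\tr\sigma hh^\dagger\Bigr].
\]
To see it, take eigenbases $\ket{e_a}$ of $\rho$ and $\ket{e'_b}$ of $\sigma$, with
eigenvalues $\rho_a$ and $\sigma_b$. The minimization separates over the entries
$\bra{e'_b}h\ket{e_a}$ and gives
$\Phi_t=\sum_{a,b}|\langle e'_b|e_a\rangle|^2\rho_a\sigma_b/(t\rho_a+\sigma_b)$, with
$0/0=0$. This also shows that for block diagonal states the minimizer can be
taken block diagonal.

So let $h=\sum_y\proj{y}\ox h_y$ be a minimizer for $(\rho^{YR},\sigma^{YR})$. Put
$\bar h=\frac1d\sum_yh_y$, $k_y=h_y-\bar h$ and
$\Sigma=\frac1d\sum_yk_y^\dagger k_y$. Define $g=\sum_z\proj{z}\ox g_z$ by
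\[
  g_\perp=\bar h,\qquad
  g_{(z_1,\ldots,z_j)}=\bar h+\frac1{sj}\sum_{i=1}^jk_{z_i}.
\]
Condition on $C=c$. The other entries of the list are independent and uniform,
and $\sum_yk_y=0$. Hence Eq.~(\ref{eq:alpha}) gives
\begin{align*}
  \EE(g_Z-\bar h)&=\sum_j\frac{\alpha_j}{sj}\,k_c=sk_c=\EE k_Y,\\
  \EE(g_Z-\bar h)^\dagger(g_Z-\bar h)
    &=\sum_j\frac{\alpha_j}{s^2j^2}\bigl(k_c^\dagger k_c+(j-1)\Sigma\bigr)
     =sk_c^\dagger k_c+(1-s)\Sigma=\EE k_Y^\dagger k_Y .
\end{align*}
The same computation applies with the adjoint on the right. Thus, given $C=c$,
the operators $g_Z$, $g_Z^\dagger g_Z$ and $g_Zg_Z^\dagger$ have the same means as
$h_Y$, $h_Y^\dagger h_Y$ and $h_Yh_Y^\dagger$. Therefore
$\Phi_t(\rho^{ZR},\sigma^{ZR})\le\Phi_t(\rho^{YR},\sigma^{YR})$ for all $t$, which
proves the inequality.

For the consequence, write $I(V:B^n)=\sum_vP_V(v)D(\rho_v^{B^n}\|\rho^{B^n})$.
Replace the symbols $Y$ by $Z$ one at a time, each time taking $R$ to be all the
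other outputs. No step decreases the sum, and the result is $I(V:E^n)$.
\end{IEEEproof}

\medskip
Proposition~\ref{prop:UR} will follow from an operator inequality. Its constant
is the one suggested by free probability, where the spectral edge of a sum is
given by Lehner's formula~\cite{Lehner}. Random diagonal matrices in unbiased
bases are known to behave freely as far as the limiting eigenvalue distribution
is concerned~\cite{AF}. We need to control the smallest eigenvalue, even after an
arbitrary set of almost $\sqrt N$ terms has been deleted.

\begin{lemma}
  \label{lemma:edge}
  Fix $\ell\ge2$, $0<\gamma<\frac12$ and $0<\theta<1$. Let $\ket{v}$, $v\in\cV$, be
  as in Proposition~\ref{prop:UR}, and put $L=N^{(1-\gamma)/2}$. Let $a_v$ be
  independent copies of a random variable $a$ with values in $[\theta,1/\theta]$.
  If $N\ge N_0(\ell,\gamma,\theta)$, then with probability at least $\frac34$,
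  \[
    \sum_{v\notin S}a_v\proj{v}\ge\Bigl(\frac{\ell-1}{\EE a^{-1}}-\theta\Bigr)\one
    \quad\text{for all }S\subset\cV\text{ with }|S|\le L .
  \]
\end{lemma}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:UR}]
Choose $\theta\le\eta/2$ with $1/\theta$ an integer greater than $1$. Let
$\mathcal G$ be the set of reciprocals of $\theta,2\theta,\ldots,1/\theta$. It lies
in $[\theta,1/\theta]$ and has $\theta^{-2}$ elements. Write
$\phi_v=\bra{v}\phi\ket{v}$, so that $\sum_v\phi_v=\ell$, and for
$\mathbf a\in\mathbb R^{\cV}$ define
\[
  \Psi(\mathbf a)=\inf_\phi\sum_{v:\,\phi_v\le\ell/L}a_v\phi_v .
\]
This is an infimum of linear functions whose gradients have Euclidean norm at
most $\ell/\sqrt L$. So $\Psi$ is concave and $\ell/\sqrt L$-Lipschitz.

Fix $\lambda:[M]\to\mathcal G$. The variables $a_v=\lambda(f(v))$ are independent
copies of $\lambda(U)$. Each sum in the definition of $\Psi$ omits at most $L$
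indices. By Lemma~\ref{lemma:edge}, every median of $\Psi(\mathbf a)$ is therefore
at least $(\ell-1)/\EE\lambda(U)^{-1}-\theta$.

Talagrand's inequality~\cite{Talagrand} states that a convex or concave
$1$-Lipschitz function of independent $[0,1]$-valued variables deviates from its
median by $t$ or more with probability at most $4e^{-t^2/4}$. So
$\Psi(\mathbf a)$ deviates by $\theta$ with probability at most
$4\exp(-\theta^4L/(4\ell^2))$. There are $\theta^{-2M}$ functions $\lambda$, and
$M\le LN^{-\gamma/2}$. By the union bound, with probability tending to $1$,
\begin{equation}
  \label{eq:lambda}
  \sum_uq_\phi(u)\lambda(u)\ge\frac{\Psi(\mathbf a)}\ell
  \ge\frac{1-1/\ell}{\EE\lambda(U)^{-1}}-\theta
  \quad\text{for all }\phi\text{ and }\lambda .
\end{equation}

Given $\phi$, put $y(u)=\sqrt{Mq_\phi(u)}$. Then $\EE y(U)^2=1$, and
$F:=F(q_\phi,\Delta^U)=\EE y(U)$. Choose
\[
  \lambda(u)^{-1}=\min\bigl\{1/\theta,\ \theta\lfloor y(u)/\theta\rfloor+\theta\bigr\}.
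\]
Then $\lambda^{-1}\le y+\theta$ and $y^2\lambda\le y+\theta y^2$. So both
$\EE\lambda(U)^{-1}$ and the left hand side of Eq.~(\ref{eq:lambda}) are at most
$F+\theta$. We get $(F+2\theta)(F+\theta)\ge1-1/\ell$, and hence
$F\ge\sqrt{1-1/\ell}-2\theta$.
\end{IEEEproof}

\medskip
We prove Lemma~\ref{lemma:edge} through a non-backtracking expansion, a method
familiar from the work of Bordenave and Collins~\cite{BC}. Let $G$ be the
$\cV\times\cV$ matrix with $G_{vw}=\langle v|w\rangle$ for $v\ne w$ and $G_{vv}=0$.
Of its $N\times N$ blocks, the diagonal ones vanish. The others are unitary, with
entries of modulus $N^{-1/2}$.

\begin{lemma}
  \label{lemma:moments}
  Let $\Xi=\operatorname{diag}(\xi_v)$, where the $\xi_v$ are independent copies of
  a real random variable $\xi$ with $\EE\xi=0$, $|\xi|\le A$ and
  $(\ell-1)\EE\xi^2\le r$. Here $A\ge1$ and $\frac14\le r\le1$. Let $m,p\ge1$ be
  integers such that $T=2pm$ satisfies $4A\ell T^{26}\le N^{1/50}$. Then every
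  entry of $K_m=G(\Xi G)^m$ obeys
  \[
    \bigl(\EE|(K_m)_{vw}|^{2p}\bigr)^{1/(2p)}\le3\,T^{20}\,r^{m/2}N^{-1/2}.
  \]
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lemma:edge}]
For $t\ge0$ put
\[
  \omega(t)=\frac1{\EE(a+t)^{-1}},\qquad
  \xi(t)=\frac{\omega(t)}{a+t}-1,\qquad
  \Lambda(t)=(\ell-1)\omega(t)-\ell t .
\]
Then $\EE\xi(t)=0$ and $\omega'(t)=1+\EE\xi(t)^2$, so
$\Lambda'(t)=(\ell-1)\EE\xi(t)^2-1$. Since $t\le\omega(t)\le t+1/\theta$, we have
$|\xi(t)|\le1/(\theta t)$. The same bound holds for $\omega(t)/t-1$.

Set $t_0=\theta/2$, $t_1=2\sqrt\ell/\theta$, $r=1-\theta/(2t_1)$ and $A=2/\theta^2$.
Let $\tau$ be the least $t\in[t_0,t_1]$ with $(\ell-1)\EE\xi(t)^2\le r$. It exists,
because at $t_1$ the left hand side is at most $\frac14<r$. We have
$\Lambda'\ge-1$ everywhere and $\Lambda'\ge r-1$ on $[t_0,\tau)$. Hence
\begin{equation}
  \label{eq:Lambda}
  \Lambda(\tau)\ge\Lambda(0)-t_0-(1-r)t_1=\frac{\ell-1}{\EE a^{-1}}-\theta .
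\end{equation}
The variables $\xi_v=\omega(\tau)/(a_v+\tau)-1$ satisfy the hypotheses of
Lemma~\ref{lemma:moments}, with $A$ and $r<1$ depending only on $\ell$ and
$\theta$.

Let $\mu_m=\max_{v,w}|(K_m)_{vw}|$, so that $\mu_0=N^{-1/2}$. Take
$p=\lceil\ln N\rceil$ and $m_0=p^2$. For large $N$ and $1\le m\le m_0$, summing the
$2p$-th moments of the $(\ell N)^2$ entries gives
\[
  \EE\mu_m\le3e\ell\,(2p^3)^{20}\,r^{m/2}N^{-1/2}.
\]
Note that $r^{m_0/2}$ decays faster than any power of $N$. By Markov's
inequality, for large $N$ the following holds with probability at least
$\frac34$:
\[
  \sum_{m=0}^{m_0}\mu_m\le N^{-1/2+\gamma/4}
  \quad\text{and}\quad A\ell N\mu_{m_0}\le\frac12 .
\]
Assume this event. From $K_{m+m_0+1}=K_m\Xi K_{m_0}$ we get
$\mu_{m+m_0+1}\le\mu_m/2$, so $\sum_{m\ge0}\mu_m\le2N^{-1/2+\gamma/4}$. For
$z\in[0,1]$ the Neumann series of $\one-z\Xi G$ therefore converges, and all
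entries of
\[
  R(z)=G(\one-z\Xi G)^{-1}=\sum_{m\ge0}z^mK_m
\]
have modulus at most $2N^{-1/2+\gamma/4}$.

Now let $|S|\le L$. Put $a'_v=0$ on $S$ and $a'_v=a_v$ elsewhere, and let
$\xi'_v=\omega(\tau)/(a'_v+\tau)-1>-1$ and $\Xi'=\operatorname{diag}(\xi'_v)$. The
diagonal matrix $D=\Xi'-\Xi$ is supported on $S$ and has norm at most $2A$, and
\[
  \one-z\Xi'G=\bigl(\one-zDR(z)\bigr)(\one-z\Xi G).
\]
The rows of $DR(z)$ outside $S$ vanish. Its $S\times S$ block has norm at most
$4ALN^{-1/2+\gamma/4}=4AN^{-\gamma/4}$, which is less than $1$ for large $N$. So
$\one-z\Xi'G$ is invertible for all $z\in[0,1]$.

Consider the Hermitian operators
\[
  H(z)=\sum_v\frac{\proj{v}}{1+z\xi'_v}-(\ell-1)\one
      =\one-\sum_v\frac{z\xi'_v}{1+z\xi'_v}\proj{v}.
\]
The vectors $\ket{v}$ have Gram matrix $\one+G$, so
\[
  \det H(z)=\det\Bigl(\one-\frac{z\Xi'}{\one+z\Xi'}(\one+G)\Bigr)
           =\frac{\det(\one-z\Xi'G)}{\det(\one+z\Xi')}\ne0 .
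\]
As $H(0)=\one$, continuity gives $H(1)>0$. Multiplied by $\omega(\tau)$, this reads
$\sum_va'_v\proj{v}>\Lambda(\tau)\one$, and Eq.~(\ref{eq:Lambda}) completes the
proof.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Lemma~\ref{lemma:moments}]
We have
\[
  (K_m)_{vw}=\sum_{v_1,\ldots,v_m}
  G_{vv_1}\xi_{v_1}G_{v_1v_2}\cdots\xi_{v_m}G_{v_mw}.
\]
So $|(K_m)_{vw}|^{2p}$ is a sum over labellings, by elements of $\cV$, of $T$
\emph{positions} arranged in $2p$ disjoint paths. Each of the $T-2p$ edges carries
an entry of $G$ or its conjugate. There are also $4p$ boundary factors, each
depending on one label and of modulus at most $N^{-1/2}$.

Let $\kappa_i$ be the cumulants of $\xi$. By independence,
$\EE\prod_i\xi_{v_i}$ is the sum of $\kappa_\sigma=\prod_{b\in\sigma}\kappa_{|b|}$
over those partitions $\sigma$ of the positions for which the labelling is
constant on each block. Thus
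\[
  \EE|(K_m)_{vw}|^{2p}=\sum_\sigma\kappa_\sigma\operatorname{val}(\sigma),
\]
where $\operatorname{val}(\sigma)$ is the product of the edge and boundary factors,
summed over all labellings of the blocks. Different blocks may have the same
label.

Let $\Gamma$ be the multigraph obtained from the paths by contracting each block
of $\sigma$ to a vertex. Since $\kappa_1=0$ and $G_{vv}=0$, we need only consider
$\sigma$ without singletons for which $\Gamma$ has no loops. Call blocks of size two
\emph{pairs}; they have degree at most $4$. Let $h$ be the number of positions in
larger blocks, so that $|\sigma|\le T/2-h/6$. Call an edge \emph{single} if it joins
two pairs and has no parallel edge, and let $t$ be the number of single edges.

\emph{The contribution of one partition.}
A label consists of a basis and an index in $[N]$. Adjacent blocks must have
different bases. As $\Gamma$ has at most $2p$ components, a spanning forest shows
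that there are at most $4^p(\ell-1)^{|\sigma|}$ ways to choose the bases. For each
choice, the triangle inequality bounds the sum over the indices by
\[
  N^{|\sigma|}\,N^{-(T-2p)/2}\,N^{-2p}\le N^{-p-h/6}.
\]

Single edges improve on this. Choose one, discard all single edges that touch
its endpoints or their neighbours, and repeat. The two endpoints have at most six
further neighbours, so each step uses up at most $1+6\cdot4=25$ single edges. We
obtain at least $t/25$ disjoint single edges, no two of them joined by an edge of
$\Gamma$. Fix the indices of all blocks not on these edges. The remaining sum
factorizes into terms
\[
  \sum_{x,y\in[N]}g(x)\,\mathsf U_{xy}\,g'(y),
\]
one for each chosen edge, where $\mathsf U$ is unitary and $g$, $g'$ collect the
other factors at the two endpoints. Such a term has modulus at most
$N\|g\|_\infty\|g'\|_\infty$, where the triangle inequality gave
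$N^{3/2}\|g\|_\infty\|g'\|_\infty$. So we gain a factor $N^{-t/50}$.

The formula for cumulants in terms of moments gives $|\kappa_i|\le(iA)^i$, since a
set of size $i$ has at most $i^i$ ordered partitions. Also $(\ell-1)\kappa_2\le r$.
Hence $(\ell-1)^{|\sigma|}|\kappa_\sigma|\le r^{(T-h)/2}(A\ell T)^h$. With
$r\ge\frac14$ and $j=h+t$, we conclude that
\begin{equation}
  \label{eq:one}
  |\kappa_\sigma\operatorname{val}(\sigma)|
  \le4^p\,r^{pm}N^{-p}\bigl(2A\ell T\,N^{-1/50}\bigr)^j .
\end{equation}

\emph{The number of partitions with given $j$.}
Call a pair \emph{regular} if it has exactly two neighbours, both pairs, and is
joined to each by two edges. Positions in regular pairs are called regular, and
all others irregular. Two pairs cannot be joined by four edges, because the paths
contain no cycle. So a pair that is not regular contains the end of a path, or is
adjacent to a larger block, or lies on a single edge. The number of irregular
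positions is therefore at most
\[
  h+2(4p+2h+2t)\le8p+5j .
\]

A \emph{run} is a maximal stretch of consecutive regular positions in a path. The
ends of the paths are irregular, so each run is preceded and followed by an
irregular position. The regular pairs induce in $\Gamma$ a disjoint union of
chains of doubled edges; a closed chain would give a cycle in the paths. Consider
one chain $b_1,\ldots,b_q$. Exactly four edges leave it, so its positions form
exactly two runs. At each $b_i$, either both positions have one edge to each side,
or one position has both edges to the left and the other has both to the right.
The second case occurs at most once in the chain, since two consecutive
occurrences would enclose a cycle.

This leaves three possibilities for the two runs. They traverse the chain in the
same direction, or they traverse it in opposite directions, or they read
$b_1\cdots b_i\cdots b_1$ and $b_q\cdots b_i\cdots b_q$. In the last case each run is
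folded onto itself and the two midpoints are paired. In each case the two runs
determine $\sigma$ on the chain.

Thus $\sigma$ is determined by one record for each irregular position. The record
gives the position and the first position of its block. If a run follows, it also
gives the start of the partner run and which of the three cases applies. There
are at most $3T^3\le T^5$ possible records. Repeating records if necessary, we
describe $\sigma$ by a list of exactly $8p+5j$ of them. So at most $T^{40p+25j}$
partitions have $h+t=j$.

Together with Eq.~(\ref{eq:one}), this yields
\[
  \EE|(K_m)_{vw}|^{2p}
  \le4^pT^{40p}r^{pm}N^{-p}\sum_{j\ge0}\bigl(2A\ell T^{26}N^{-1/50}\bigr)^j
  \le2\cdot4^pT^{40p}r^{pm}N^{-p},
\]
and taking the $2p$-th root proves the lemma.
\end{IEEEproof}

\section{Discussion}
At zero private capacity, each of the two hypotheses of Winter's converse can be
relaxed on its own, keeping the whole quarter disc. For degradedness this is
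Theorem~\ref{thm:known}. For the privacy criterion, let $W$ be degraded with
$P(W)=0$. Then $I(X:B)=I(X:E)$ for uniform $X$, so by Petz's theorem~\cite{Petz}
one cptp map recovers every $\rho_x^B$ from $\rho_x^E$. Eve can then run Bob's
decoder, and Eq.~(\ref{eq:test}) gives
$\ML\le(\sqrt{1-\epsilon^2}-\delta)^{-2}$ for $\epsilon^2+\delta^2<1$.
Theorem~\ref{thm:main} shows that relaxing both hypotheses costs the area between
the parabola and the circle, and nothing below the parabola
(Fig.~\ref{fig:regions}).

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=4.6]
  \fill[gray!30] (1,0) arc (0:90:1) -- plot[domain=0:1,samples=60] (\x,{1-\x*\x}) -- cycle;
  \draw[->] (0,0) -- (1.1,0) node[right] {$\epsilon$};
  \draw[->] (0,0) -- (0,1.1) node[above] {$\delta$};
  \draw (1,0) arc (0:90:1);
  \draw[very thick] plot[domain=0:1,samples=60] (\x,{1-\x*\x});
  \draw[dashed] (0,0.5) -- (1,0);
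  \node[below] at (1,0) {$1$};
  \node[left] at (0,1) {$1$};
  \node[left] at (0,0.5) {$\frac12$};
\end{tikzpicture}
\caption{Winter's line $\epsilon+2\delta=1$ (dashed), the parabola
$\epsilon^2+\delta=1$ (bold) and the unit circle. Inside the shaded area, private
codes for channels with $P(W)=0$ have rate zero, while locked codes can have
positive rate.}
\label{fig:regions}
\end{figure}

The proof of Theorem~\ref{thm:main}(i) uses only mixtures of the code's own
inputs, and a single measurement. It therefore also covers finite-dimensional
channels with quantum input, and the variant of Eq.~(\ref{eq:locked}) in which
$\widetilde\rho$ may depend on the measurement. In particular, without a key, a
channel has a positive locked rate with vanishing errors if and only if its
private capacity is positive. The key in the examples of~\cite{WeakLock} is thus
indispensable for every channel of zero private capacity, and not only for the
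symmetric ones considered there.

The failure of the strong converse is not caused by the choice of purified
distance. Take $\widetilde\pi=\pi$ in the proof of Theorem~\ref{thm:main}(ii), and
bound the trace distance by the purified distance for each $q_{oz}$. After any
measurement, the trace distance from the ideal state is then at most
$\sum_z\pi(z)\ell(z)^{-1/2}$, up to a term that vanishes with $\eta$. For
$s=\frac12$ this tends to $1/\sqrt8$ as $d\to\infty$, while Bob's error probability
is below $\frac12$. For large $d$ the two add up to less than $0.86$, well inside
the region where the classical strong converses~\cite{HTW,GW} hold.

We have not determined the exact region for the trace distance, the behaviour on
the parabola itself, or the rate of the channel of Theorem~\ref{thm:example}
outside the three sets given there. We also leave open whether locked codes obey
a strong converse, at their own capacity, for all channels of positive private
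capacity. Our construction says nothing about that case, since there a short key
can be sent privately with negligible loss of rate.

\end{document}
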